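# Learning Descriptive RCsores: A Counterexample and a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** RCsores are a class of single-occurrence regular expressions with counting. Wang and Chen state that their polynomial-time algorithm *InfRCsore* returns a descriptive (inclusion-minimal) RCsore for every finite sample. We show that this is false, even for words of length four. We then recover descriptivity for every finite sample with a different algorithm, whose running time is polynomial for each fixed alphabet but exponential in the alphabet size. Finally, we show that unless P = NP, no polynomial-time algorithm always returns a descriptive RCsore over the letters of the sample, provided that it may not add the empty word to the sample.

**Keywords:** Schema inference · Regular expressions · Counting · Descriptive generalization

## 1 Introduction

A schema inferred from XML documents should accept those documents and as little else as its formalism allows. Descriptive generalization [1,7] makes this precise: the learnt language must contain the sample and be inclusion-minimal in its class. Bex et al. [2] studied the inference of single-occurrence regular expressions (SOREs). Freydenberger and Kötzing [6] gave the polynomial-time algorithm *Soa2Sore*, which finds a descriptive SORE.

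XML Schema also permits counters. Wang and Chen extended SOREs with counters, first as ECsores [11] and then as RCsores [12]. The main theorem of [12], its Theorem 3, states that for every finite sample *InfRCsore* runs within a certain polynomial time bound and returns an RCsore-descriptive RCsore. The proof is deferred to an online supplement, which we have not consulted.

Our aim was a simpler proof of that theorem. **No such proof exists, because the theorem is false as stated.** The algorithm decides which subexpressions to count before it looks at any counts, and this loses information that it needs. We prove the following instead.

- *InfRCsore* is not descriptive on some sample of words of length four (Theorem 1).
- A descriptive RCsore can be computed for every finite sample in time $2^{O(k\log k)}N\ell^5$, for $N$ words of length at most $\ell$ over $k$ letters (Theorem 2). This is the full descriptivity claim of [12], with a different algorithm and a weaker time bound.
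- Unless P = NP, polynomial time is impossible for algorithms that use only the letters of the sample and do not add the empty word (Theorem 3). The algorithm of Theorem 2 obeys both restrictions.

The proofs use no lemma of [11,12], and the corrected algorithm uses no automata. One step recovers a tree from the labels of lowest common ancestors. This is the known uniqueness argument for cotrees [4] and symbolic ultrametrics [3], and we repeat it in full. Polynomial-time matching with counters is due to Kilpeläinen and Tuhkanen [9]. For pattern languages, the complexity of descriptive generalization was studied by Angluin [1] and Fernau et al. [5].

Section 2 fixes notation. Section 3 refutes the published theorem, Section 4 gives the corrected algorithm, and Section 5 proves hardness. Section 6 concludes.

## 2 Preliminaries

### 2.1 Regular Expressions with Counting

Expressions are built from letters by disjunction $f|g$, concatenation $fg$, option $f?$ and counters $f^{[m,n]}$, where $1\le m\le n\le\infty$ and $n\ge2$. A counter repeats its *body* $f$ between $m$ and $n$ times, and $f^+$ means $f^{[1,\infty]}$. The empty word $\varepsilon$ enters only through options.

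An expression is *nullable* if it accepts $\varepsilon$. Over a nullable body the lower bound has no effect on the language, and **we always take it to be 1**. We write $\mathrm{alph}(\cdot)$ for the set of letters in a word or expression.

A sample $S$ is a finite set of words that contains a nonempty word. Let $\Sigma$ be its set of letters, $k=|\Sigma|$ and $N=|S|$. Let $\ell\ge2$ bound the lengths of its words.

### 2.2 ECsores and RCsores

**Definition 1 ([11,12]).** An *ECsore* is an expression in which no letter occurs twice, no counter is applied directly to a counter or an option, and no option is applied directly to an option. An *RCsore* is an ECsore with no subexpression $(f_1f_2f_3)^{[m,n]}$ in which $f_1,f_3$ are nullable and $f_2$ is a counter or an option applied to a non-nullable expression.

Our proofs hold whether or not $f_1$ or $f_3$ is allowed to be absent. A *skeleton* is an RCsore all of whose counters are $[1,\infty]$. Being an RCsore does not depend on the values of the bounds, so every RCsore arises from a skeleton by choosing bounds.

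Let $g$ be a subexpression of an RCsore with finite bounds. Let $P(g)$ be the product of the upper bounds of the counters above $g$. We repeatedly use three immediate facts about derivations of words:

- A derivation visits $g$ at most $P(g)$ times, and some derivation visits it exactly $P(g)$ times.
- Each visit may independently produce any word of $\mathcal L(g)$.
- Letters of $\mathrm{alph}(g)$ are produced only during these visits.

### 2.3 Descriptivity

**Definition 2 ([6]).** An RCsore $r$ is *descriptive* of $S$ if $S\subseteq\mathcal L(r)$ and no RCsore $r'$ satisfies $S\subseteq\mathcal L(r')\subsetneq\mathcal L(r)$.

In particular, if $S$ is itself the language of an RCsore, a descriptive RCsore must define exactly $S$.

## 3 Failure of InfRCsore

The algorithm *InfRCsore* [12, Algorithm 1] has three stages.

1. It forms the single-occurrence automaton $SOA(S)$. This records only the first letters, last letters and two-letter factors of the sample, and whether $\varepsilon\in S$. From this automaton alone it computes a SORE, and then a countable finite automaton (CFA) with one counter state per iterated subexpression.
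2. It runs the CFA on $S$ and stores a minimum and a maximum number of repetitions at each counter state.
3. It computes the output from the updated CFA alone.

Suppose that $SOA(S)$ accepts $\Sigma^+$. Then *Soa2Sore* returns the iterated disjunction of all letters, as for ep1 and ep2 in [12, Table 2]. Stage 1 rewrites this as $(x_1^+|\cdots|x_k^+)^+$, so there are $k+1$ counter states.

**Example 1.** Let $S=\mathcal L\big(((a|b)^{[2,2]}|c)^{[2,2]}\big)$, a sample of 25 words. Its SOA accepts $\{a,b,c\}^+$. Replacing each $+$ by an interval, as in [12, Example 6], gives an expression $(a^I|b^J|c^K)^H$.

To accept $abab$ it needs $1\in I$, $1\in J$ and $4\in H$. To accept $cab$ it needs $1\in K$. It then accepts $acac\notin S$. So no choice of intervals is descriptive.

The next proof does not even assume that the output has this form. It holds however stage 2 counts repetitions and whatever stage 3 does.

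**Theorem 1.** *There is a sample $S$ of words of length four such that InfRCsore$(S)$ is not descriptive of $S$.*

*Proof.* For $q\ge2$ and a permutation $\pi$ of $\{1,\dots,q\}$, let $S_\pi$ be the language of the RCsore
$$\big((a_1|b_{\pi(1)})^{[2,2]}\,\big|\cdots\big|\,(a_q|b_{\pi(q)})^{[2,2]}\big)^{[2,2]}.$$
These $q!$ samples are distinct, since $a_ib_ja_ia_i\in S_\pi$ exactly when $j=\pi(i)$. A descriptive algorithm must therefore produce $q!$ different outputs on them.

Every $S_\pi$ consists of words of length four and contains $xxyy$ for all letters $x,y$. So all these samples have the same SOA, which accepts $\Sigma^+$. Fix any tie-breaking in stage 1. It then builds the same CFA for every $\pi$, with $2q+1$ counter states.

Each number stored in stage 2 lies in $\{0,\dots,4,\infty\}$, where we allow $\infty$ as an initial value. Hence there are at most $36^{2q+1}$ updated CFAs, and at most that many outputs. For large $q$ this is less than $q!$. ∎

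## 4 Inference of Descriptive RCsores

A *candidate* is an RCsore $r$ over $\Sigma$ with finite bounds such that $S\subseteq\mathcal L(r)$, and $\varepsilon\in\mathcal L(r)$ only if $\varepsilon\in S$. We define a rank that drops whenever the language of a candidate shrinks. We then find a candidate of least rank by greedy choices.

### 4.1 Measuring Alternations

For $x,y\in\Sigma$, let $\alpha_r(x,y)$ be the greatest length of a word $xyxy\cdots$ that is a subsequence of some word of $\mathcal L(r)$. For $x=y$ this is the greatest number of occurrences of $x$.

**Lemma 1.** *Let $g$ be the smallest subexpression of a candidate $r$ that contains $x$ and $y$.*

1. *If $g$ is a letter or a disjunction, then $\alpha_r(x,y)=\alpha_r(y,x)=P(g)$.*
2. *If $g$ is a concatenation with $x$ on the left, then $\alpha_r(x,y)=2P(g)$ and $\alpha_r(y,x)=2P(g)-1$.*

*Proof.* In case 1, a visit to $g$ contributes at most one letter to the subsequence, and it can contribute either letter. In case 2, a visit produces all its $x$'s before its $y$'s. It contributes at most $xy$, and it can contribute $xy$. The visit that supplies an initial $y$ supplies nothing else. Taking $P(g)$ visits gives the stated values. ∎

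Let $\mathcal F_r=\{\mathrm{alph}(w):w\in\mathcal L(r)\}$. This family can be computed bottom-up. In particular, the family of $f^{[m,n]}$ consists of the unions of between 1 and $n$ members of $\mathcal F_f$, since an iteration can be repeated to reach $m$. So $\mathcal F_r$ does not depend on lower bounds. By Lemma 1, neither does $\alpha_r$.

### 4.2 Ranking Candidates

Fix a linear order $\prec$ on the subsets of $\Sigma$ that extends strict inclusion. The bodies of distinct counters of an RCsore have distinct alphabets, so $\prec$ orders the counters, with inner counters first.

**Definition 3.** The *rank* of a candidate $r$ is the triple consisting of

1. the $k^2$ values $\alpha_r(x,y)$, listed in nondecreasing order;
2. the number $|\mathcal F_r|$;
3. the negated lower bounds of $r$, listed in the order $\prec$.

Lists and triples are compared lexicographically.

**Lemma 2.** *If $r,r'$ are candidates with $\mathcal L(r')\subsetneq\mathcal L(r)$, then $r'$ has smaller rank than $r$.*

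*Proof.* We have $\alpha_{r'}\le\alpha_r$ pointwise and $\mathcal F_{r'}\subseteq\mathcal F_r$. If either relation is not an equality, we are done. So assume that both are equalities.

*The trees and upper bounds agree.* In the syntax tree, erase the options and attach each counter to the root of its body. Then merge each binary node that has no counter into its parent, if the two have the same operator. Name each resulting node by its alphabet $A$. Let $P_A$ be the product of the upper bounds at $A$ and its ancestors.

Label each inner node $A$ by its operator and $P_A$. Since upper bounds are at least 2, an inner node and its parent have different labels. Give each pair of distinct letters the label of their lowest common ancestor. By Lemma 1, $\alpha$ determines this label and, under a concatenation, the order of the two letters.

Consider an inner node $A$ with label $\lambda$. Pairs from different children have label $\lambda$, so $\lambda$ is the only label whose pairs form a connected graph on $A$. Each inner child is connected by the pairs with its own label, which differs from $\lambda$. Hence the children of $A$ are the connected components of the graph of pairs in $A$ not labelled $\lambda$.

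Thus $\alpha$ determines the tree from the root down, including the order in concatenations. It also determines every $P_A$, since $P_{\{x\}}=\alpha(x,x)$ at the leaves. The quotients of these products along edges, together with $P_\Sigma$, give the positions and upper bounds of all counters.

*The optional parts agree.* Let $A$ be a concatenation node with children $B_1,\dots,B_p$. Let $g$ be the subexpression at $A$, without its counter. Call $\{i:\mathrm{alph}(w)\cap B_i\ne\emptyset\}$ the *support* of a word $w$.

The expression $g$ is built from its children by concatenations and options. By induction on this construction, the supports of words of $\mathcal L(g)$ are closed under union. The support of a word of $\mathcal L(r)$ is a union of such supports, one for each visit to $g$. Conversely, every such support is obtained by producing the same word at each visit. So $\mathcal F_r$ determines the family $\mathcal I_A$ of nonempty supports of words of $\mathcal L(g)$.

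*The first differing lower bound is larger in $r'$.* Let $V_A$ and $W_A$ be the sets of nonempty words of the subexpression at $A$, without and with its counter. At a leaf, a disjunction and a concatenation, respectively,
$$V_A=\{x\},\qquad V_A=\bigcup_i W_{B_i},\qquad V_A=\bigcup_{I\in\mathcal I_A}\prod_{i\in I}W_{B_i}.$$
If $A$ has no counter, then $W_A=V_A$. If it has the counter $[m,n]$, then $W_A=\bigcup_{j=m}^nV_A^j$. Here we use the convention that $m=1$ over a nullable body.

Since $\mathcal L(r)\ne\mathcal L(r')$ and both agree on $\varepsilon$, some lower bound must differ. Let $A$ be the first such node under $\prec$, with lower bounds $m$ in $r$ and $m'$ in $r'$. The set $V_A$ is the same in both expressions. Let $\mu$ be its shortest word length.

Call a maximal nonempty factor over $A$ an *$A$-run*. We claim that the shortest $A$-run in a word of $\mathcal L(r)$ has length $m\mu$. Every $A$-run is a product of words of $W_A$, so none is shorter.

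Take $u\in W_A$ of length $m\mu$. If $A=\Sigma$, then $u\in\mathcal L(r)$. Otherwise let $g$ be the lowest binary node above the counter in the original syntax tree. Let $z$ be a nonempty word of the other operand of $g$, so $z$ has no letter of $A$.

- If $g$ is a concatenation, let every visit to $g$ produce $uz$ or $zu$, according to the order of the operands.
- If $g$ is a disjunction, let one visit produce $u$ and all others produce $z$.

In both cases $u$ is an $A$-run, which proves the claim.

The same claim holds for $r'$. The inclusion $\mathcal L(r')\subseteq\mathcal L(r)$ now gives $m'\mu\ge m\mu$. Hence $m'>m$, and $r'$ has smaller rank. ∎

### 4.3 Generating the RCsore

**Algorithm 1.**

**Input:** a sample $S$. **Output:** an RCsore descriptive of $S$.

1. Enumerate the skeletons over $\Sigma$ that accept $S$ and accept $\varepsilon$ only if $\varepsilon\in S$. For each skeleton and each ordering of its counters, do steps 2 and 3.
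2. In the chosen order, decrease each upper bound to the least value $\ge2$ for which $S$ is still accepted.
3. In the order $\prec$, increase each lower bound over a non-nullable body to the greatest value, at most its upper bound, for which $S$ is still accepted. Record the result.
4. Return a recorded expression of least rank.

At least one skeleton qualifies, namely $(x_1|\cdots|x_k)^+$, made optional if $\varepsilon\in S$. In step 2 all lower bounds are 1, so superfluous empty iterations can be dropped and the value $\ell$ is always feasible. Thus every recorded expression is a candidate.

**Lemma 3.** *For every candidate $r'$, Algorithm 1 records a candidate whose rank is at most that of $r'$.*

*Proof.* Say that a counter *owns* $(x,y)$ if it is the lowest counter above the smallest subexpression containing $x$ and $y$. Every counter $v$ owns some pair, since its body is a letter or a binary node. Let $t(v)$ be the least value of $\alpha_{r'}$ on these pairs.

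Let $P$ be the product of the upper bounds of $v$ and the counters above it. Lemma 1 gives $P\le t(v)\le2P-1$. This product at least doubles at each nested counter, so $t$ strictly increases down the tree.

Let $r$ be the result for the skeleton of $r'$, with the counters ordered by nondecreasing $t$. In this order every counter comes after those above it.

Suppose that the upper bounds of $r$ and $r'$ first differ at $v$. The bound of $r'$ was feasible at that step, because the expression being tested arises from $r'$ by relaxing bounds. So the bound of $r$ at $v$ is smaller.

Every pair with $\alpha_{r'}(x,y)<t(v)$ is owned by an earlier counter or by none, so it has the same value in $r$. A pair owned by $v$ with value $t(v)$ has a smaller value in $r$. Thus the sorted list of $r$ contains all entries below $t(v)$ of the list of $r'$, and at least one more entry below $t(v)$. It is therefore lexicographically smaller.

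If instead all upper bounds agree, then $\alpha_r=\alpha_{r'}$ and $\mathcal F_r=\mathcal F_{r'}$. At the first differing lower bound, if there is one, the value of $r'$ was again feasible. So the value of $r$ is larger, and $r$ has smaller rank. ∎

**Theorem 2.** *For every finite sample $S$, Algorithm 1 returns a descriptive RCsore in time $2^{O(k\log k)}N\ell^5$. The output uses only the letters of $S$ and accepts $\varepsilon$ only if $\varepsilon\in S$.*

*Proof.* The output $r$ is a candidate, and by Lemma 3 it has least rank among all candidates. Suppose that an RCsore $r'$ satisfies $S\subseteq\mathcal L(r')\subsetneq\mathcal L(r)$. Then $r'$ has alphabet $\Sigma$, has finite bounds, and accepts $\varepsilon$ only if $\varepsilon\in S$. So $r'$ is a candidate, and Lemma 2 gives a contradiction.

A skeleton has $O(k)$ nodes, so there are $2^{O(k\log k)}$ skeletons and orderings. For each of them, steps 2 and 3 test $O(k\ell)$ expressions against $N$ words. To test a word, compute for every subexpression the Boolean matrix recording which factors it generates. Treating $\infty$ as $\ell$, this takes $O(\ell)$ products of matrices of order at most $\ell+1$ per subexpression, hence time $O(k\ell^4)$. Computing the rank as in Section 4.1 takes time $2^{O(k)}$ times a power of $\log\ell$. ∎

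## 5 Hardness of Inference

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm returns, for every sample $S$ with $\varepsilon\notin S$, a descriptive RCsore over the letters of $S$ that does not accept $\varepsilon$. This holds even for words of length at most 60.*

We reduce from Set Splitting. The input is a finite set $U$ and a family of triples of its elements, with repetition allowed. The question is whether $U$ has a two-colouring in which no triple is monochromatic. This problem is NP-complete [10; 8, Problem SP4].

### 5.1 The Sample

For $h=6,\dots,10$, let $G_h$ consist of a copy of $U$ and two further letters $T_h,F_h$. Let $\Sigma$ be the disjoint union of these five sets. The *stars* of $G_h$ are

- $(u;T_h,F_h,F_h)$ for each element $u$;
- $(T_h;u,v,w)$ and $(F_h;u,v,w)$ for each triple $(u,v,w)$.

A partition of $G_h$ *satisfies* the star $(z;y_1,y_2,y_3)$ if $z$ lies in the same part as some $y_i$.

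If a partition satisfies all stars, then every element lies with $T_h$ or with $F_h$. So either it has one part, or it has two parts and gives a valid colouring. Conversely, adding $T_h$ and $F_h$ to the two colour classes of a valid colouring gives a partition that satisfies all stars.

The sample $S$ consists of all single letters, all words $(xy)^{15}$ with $x,y\in\Sigma$, and the *star word*
$$(zy_1)^h(zy_2)^h(zy_3)^h$$
for each star of each $G_h$.

The SOA of this sample accepts $\Sigma^+$, and so does the SORE returned by *Soa2Sore*. The theorem therefore covers every method that returns a sublanguage of that SORE.

### 5.2 The Reduction

*Proof of Theorem 3.* Let $r$ be a descriptive RCsore for $S$ over $\Sigma$ with $\varepsilon\notin\mathcal L(r)$.

*The shape of $r$.* Every single letter is accepted. In a concatenation $fg$, accepting a single letter of $f$ forces $g$ to be nullable, and symmetrically for $f$. So every concatenation has nullable factors, and nullability passes from any subexpression to its parent. Since $r$ is not nullable, it has no concatenations and no options. All its lower bounds are 1, again because single letters are accepted. Hence
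$$r=(e_1|\cdots|e_p)^{[1,c]},\qquad p\ge2,$$
where each $e_j$ is a letter or a counted expression, and $c=1$ stands for an absent counter.

Call the sets $\mathrm{alph}(e_j)$ *classes* and the words of the $e_j$ *pieces*. Every letter is a piece. If a class has at least two letters, then all two-letter words over it are pieces.

*The outer bound satisfies $30\le c<60$.* For $x,y$ in different classes, $(xy)^{15}$ needs 30 pieces. So $c\ge30$.

If $c\ge60$, then $r$ accepts all nonempty words of length at most 60. Write $G_h$ also for the disjunction of its letters. The RCsore $(G_6^{[1,2]}|\cdots|G_{10}^{[1,2]})^{[1,30]}$ accepts $S$, accepts only such words, and rejects $(T_6T_7)^{30}$. This contradicts descriptivity.

*The classes satisfy the stars of one copy.* The intervals $[5h,6h-1]$ for $h=6,\dots,10$ cover $[30,59]$. Choose $h$ with $5h\le c<6h$. Each star word of $G_h$ has length $6h>c$, so two adjacent letters in it share a piece. Thus the partition of $G_h$ induced by the classes satisfies all stars. Either it gives a valid colouring, or $G_h$ lies within one class $\mathrm{alph}(e_j)$.

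*The second case is impossible if a valid colouring exists.* Suppose that it occurs. Let $A\ni T_h$ and $G_h\setminus A\ni F_h$ be the parts given by a valid colouring.

Delete the letters of $A$ from $e_j$, together with any subexpressions that become empty. Merge directly nested counters using $(f^{[1,s]})^{[1,t]}\equiv f^{[1,st]}$. The resulting expression $e'_j$ accepts exactly the words of $e_j$ that avoid $A$. Replacing $e_j$ by $A^{[1,2]}|e'_j$ gives an RCsore $r'$ with $\mathcal L(r')\subseteq\mathcal L(r)$. The inclusion is strict, since $r'$ rejects $(T_hF_h)^c$.

However, $r'$ still accepts $S$:

- Words of length at most 30 split into at most $c$ single letters.
- Star words of the other copies avoid $A$, so they keep their pieces.
- In a star word of $G_h$, some $zy_i$ is still a piece, because the partition satisfies the star. The word therefore splits into $h+4h\le c$ pieces.

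This contradicts descriptivity.

Consequently, a valid colouring exists exactly when the classes of $r$ give one on some $G_h$. This can be checked from $r$ in polynomial time, and $S$ has polynomial size. A polynomial-time algorithm as in the statement would therefore decide Set Splitting. ∎

## 6 Conclusion

Theorem 3 of [12] fails because the choice of counted subexpressions cannot be made from the SOA alone. Trying all skeletons and choosing their bounds greedily restores descriptivity for every finite sample, in polynomial time for each fixed alphabet. Unless P = NP, polynomial time over arbitrary alphabets is impossible for algorithms that add neither new letters nor the empty word. We leave open whether polynomial time becomes possible when the output may accept the empty word although the sample does not contain it.
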